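# Exact consistency conditions and a scenario-agnostic specification for the Partial Ordering Continual Reassessment Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Phase I trials of drug combinations must locate a maximum tolerated combination (MTC) without knowing how all the combinations rank in toxicity. The Partial Ordering Continual Reassessment Method (POCRM) does so by choosing among candidate orderings as the data accrue. Chen and Mozgunov (2024) proposed sufficient conditions for its consistency. Their conditions involve the unknown limiting allocation, and we show by example that, as stated, they do not imply consistency. We replace them by a condition that is necessary and sufficient for consistency to survive all vanishing perturbations of the design. When the condition holds, a finite deterministic calculation certifies it, and the error probability decays exponentially. We derive (i) a closed-form test for a given scenario and (ii) explicit skeletons whose consistency requires only that the other combinations stay a fixed distance from the target. Letting these skeletons flatten slowly gives, on any grid, one design that is strongly consistent under every monotone scenario with a single MTC.

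## 1 Introduction

A phase I oncology trial looks for a treatment whose probability of dose-limiting toxicity (DLT) equals a target level. For a single agent, the Continual Reassessment Method (CRM) of O'Quigley et al. (1990) fits a one-parameter model and treats the next cohort at the dose estimated to be nearest the target. With two agents, toxicity is only partially ordered. The POCRM (Wages et al., 2011a,b) lists several complete orderings, selects the one that fits best, and runs the CRM under it.

The working model is almost always wrong, so consistency cannot be taken for granted. For the CRM, Shen and O'Quigley (1996) gave a sufficient condition. Cheung and Chappell (2002) conjectured that a weaker one is enough, and Azriel (2012) proved it. For the POCRM, the only general result we know is Theorem 5 of Chen and Mozgunov (2024). It requires a listed ordering from the *correct group*, that is, one placing exactly the less toxic combinations before the MTC. It also requires that the CRM be consistent under every ordering in that group, and that certain likelihood inequalities hold against the orderings outside it. The inequalities depend on the limiting allocation, which is not known in advance.

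Related questions arise in misspecified learning. Esponda et al. (2021), building on Benaïm et al. (2005), describe action frequencies by a differential inclusion, and our mean paths are a version of their construction. Starting the paths at zero is borrowed from queueing theory (H. Chen, 1995). The idea that vanishing errors can sustain any equilibrium appears in Fudenberg and Kreps (1993) and Esponda and Pouzo (2016). Slivkins et al. (2025) characterise the success of greedy rules for correctly specified finite model classes.

In this work, we first show that the conditions of Chen and Mozgunov miss a mode of failure (Proposition 1). We then give an exact condition with an exponential error bound (Theorem 1) and a closed-form sufficient version (Theorem 2). Finally, we construct designs that satisfy the condition under all sufficiently separated scenarios at once (Theorem 3), and remove the separation requirement (Corollary 2).

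## 2 Motivating setting

Consider the $3\times3$ scenario of Table 1 with target $\theta=0.25$. Write $d_{ij}$ for level $i$ of drug A with level $j$ of drug B.

| | A1 | A2 | A3 |
|---|---|---|---|
| B3 | 0.40 | 0.45 | 0.50 |
| B2 | 0.35 | 0.40 | 0.45 |
| B1 | **0.25** | 0.35 | 0.40 |

*Table 1: True toxicity probabilities, with the MTC in bold.*

Take the skeleton $(0.04,0.08,0.15,0.30,0.45,0.46,0.50,0.55,0.60)$, cohorts of five, and the initial escalation $d_{11},d_{22},d_{33}$. Give equal prior weight to the six orderings
$$d_{11}\to d_{21}\to d_{12}\to(d_{31},d_{22},d_{13}\text{ in any order})\to d_{32}\to d_{23}\to d_{33}.$$

**Proposition 1.** *In this setting the CRM is strongly consistent under each of the 42 complete orderings. Yet, with positive probability, the POCRM assigns every cohort after the first to $d_{31}$, $d_{22}$ or $d_{13}$. Both statements persist under small changes to the eight probabilities away from the MTC.*

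Since the MTC is $d_{11}$, every ordering is in the correct group and there are no likelihood inequalities to check. All hypotheses of Theorem 5 of Chen and Mozgunov therefore hold, and its conclusion fails.

The failure comes from switching between orderings. The best-fitting ordering puts the least-tried of the three middle combinations in fourth place, and recommends it. Any fixed ordering would eventually de-escalate, but it is replaced before it can. A valid condition must account for such switching, even within the correct group.

## 3 Background

### 3.1 The continual reassessment method

Given a skeleton $0<\alpha[1]<\dots<\alpha[k]<1$, the CRM models the toxicity of the $l$th dose by $\alpha[l]^a$, with $a$ in a compact interval $\mathcal A\subset(0,\infty)$. Stage 1 follows a fixed sequence of doses until both a DLT and a non-DLT have been seen. Stage 2 estimates $a$ by maximum likelihood and assigns the dose whose fitted toxicity is nearest $\theta$.

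### 3.2 The consistency of CRM

Let $R_l$ be the true toxicity of dose $l$, with $R_\nu=\theta$. Put $a_l=\log R_l/\log\alpha[l]$, and let $b_l$ solve $\alpha[l-1]^{b_l}+\alpha[l]^{b_l}=2\theta$. Dose $l$ is recommended when $b_l\le a\le b_{l+1}$, where $b_1=0$ and $b_{k+1}=\infty$. The Cheung–Chappell condition is
$$a_l>b_{l+1}\quad(l<\nu),\qquad a_l<b_l\quad(l>\nu).\tag{1}$$

### 3.3 The partial ordering CRM

Let $\mathcal D$ be an $r\times c$ grid of $k=rc\ge2$ combinations. A *working model* $m$ is an ordering together with a skeleton. It gives combination $d$ the skeleton value $\alpha_m(d)$ of its position. The list of working models is finite, and they may or may not share a skeleton.

A *fit* is a pair $v=(m,a)$, with fitted values $\psi_v(d)=\alpha_m(d)^a$. It *recommends* every $d$ that minimises $|\psi_v(d)-\theta|$. We assume that the solutions of $\alpha_m(d)^a=\theta$ are interior to $\mathcal A$ for all $m$ and $d$. In particular, each combination is recommended by some fit.

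Patient $n$ receives $x_n$ and, given the past, has outcome $Y_n\sim\text{Bernoulli}(R_{x_n})$, where $0<R_d<1$. Let $\ell_n(v)$ be the log-likelihood of the first $n$ patients. In stage 2, the POCRM maximises $\ell_n(m,a)+\log p(m)$, where $p(m)>0$ is the prior weight, and follows the maximising fit.

Throughout, exactly one combination $d^*$ has $R_{d^*}=\theta$. The others are *wrong*, and are *low* or *high* according as $R_d<\theta$ or $R_d>\theta$. A design is *strongly consistent* if, almost surely, $x_n=d^*$ for all large $n$.

## 4 The consistency of POCRM

Section 4.1 introduces a noise-free version of the design, Section 4.2 gives the exact condition, and Section 4.3 discusses how to check it. Proofs are in the Supplementary Materials.

### 4.1 Implementations and noise-free allocation

**Definition 1 (Implementation).** An allocation rule is an *implementation* of the POCRM if there are deterministic $\epsilon_n=o(n)$ and an almost surely finite time $\tau$ such that, for $n\ge\tau$, $x_{n+1}$ is recommended by a fit $v$ with $\ell_n(v)\ge\max\ell_n-\epsilon_n$.

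The design of Section 3.3 is an implementation for any fixed cohort size and tie-breaking rule. In that case $\epsilon_n$ is constant and $\tau$, the end of stage 1, has a geometric tail.

For $N\in[0,\infty)^{\mathcal D}$, thought of as patient counts, define
$$L(N,v)=\sum_dN_d\,\mathrm{KL}(R_d,\psi_v(d)),\qquad W=\sum_{d\ne d^*}N_d,$$
where $\mathrm{KL}(R,p)=R\log\frac Rp+(1-R)\log\frac{1-R}{1-p}$. Let $B_\epsilon(N)$ be the set of combinations recommended by some fit with $L(N,v)\le\min L(N,\cdot)+\epsilon$, and write $B=B_0$. We also use
$$K=\sum_d\max_v\mathrm{KL}(R_d,\psi_v(d)),\qquad \mu=\min\{\mathrm{KL}(\theta,\psi_v(d^*)):v\text{ recommends a wrong combination}\}.$$
A fit with $\psi_v(d^*)=\theta$ recommends only $d^*$, so $\mu>0$ by compactness.

**Definition 2 (Mean paths and walks).** A *mean path* is a function $N(s)$ with non-negative, non-decreasing coordinates summing to $s$, such that $N_d$ is constant on every interval throughout which $d\notin B(N(s))$. A *walk* is a sequence $x_1,x_2,\dots$ with $x_{n+1}\in B_K(N^n)$ for each $n\ge0$, where $N^n$ counts its first $n$ terms.

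### 4.2 General $r\times c$ case

**Theorem 1 (POCRM consistency).** *For any list of working models and any scenario with a single MTC, the following are equivalent.*

- *(a) Every implementation satisfies $\Pr(x_n=d^*)\to1$.*
- *(b) Every implementation is strongly consistent.*
- *(c) Every mean path on $[0,1]$ has $W(1)=0$.*
- *(d) For some $n$, every walk of length $n$ ends with $\mu N_{d^*}>K(W+1)$.*

*If they hold, there are $\xi,c_0>0$ such that, for every implementation and every scenario $R'$ with $\max_d|R'_d-R_d|\le\xi$,*
$$\Pr\nolimits_{R'}(x_{j+1}\ne d^*\text{ for some }j\ge n)\le\Pr\nolimits_{R'}(\tau>\xi n)+e^{-c_0n}\quad\text{for all large }n.\tag{2}$$

*If they fail, the POCRM with cohorts of one is inconsistent for some fixed finite run-in, deterministic prior weights with $\log p_n(m)=o(n)$, and deterministic targets $\theta_n\to\theta$.*

For the design of Section 3.3, the right side of (2) is exponentially small, so the expected total number of wrong assignments is finite. The bound also covers an MTC whose toxicity is near $\theta$ without being equal to it.

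### 4.3 Checking the conditions

Condition (d) is a finite calculation. One generates the reachable count vectors step by step, using only one-dimensional convex minimisations, and stops when all of them satisfy the inequality. The procedure stops exactly when the conditions of Theorem 1 hold.

Condition (c) is more convenient for proofs. It fails, for instance, if a probability vector $\eta$ with $\eta_{d^*}<1$ is supported on $B(\eta)$, because $N(s)=s\eta$ is then a mean path. With one ordering, it reduces to the classical condition.

**Corollary 1.** *For a single working model, the conditions of Theorem 1 are equivalent to (1). The $R_l$ need not be monotone.*

Thus Theorem 1 recovers Azriel's sufficiency result for the power model with $R_\nu=\theta$.

## 5 Ordering specification

### 5.1 Scenario-specific ordering specification

Fix a listed model and let $v^*$ be its fit with $\psi_{v^*}(d^*)=\theta$. For wrong $d$, put
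$$\kappa_d=\mathrm{KL}(R_d,\psi_{v^*}(d)),\qquad\gamma_d=\min\{\mathrm{KL}(R_d,\psi_v(d)):v\text{ recommends }d\}.$$
So $\kappa_d$ is the error of the reference fit at $d$, and $\gamma_d$ is the least error that any fit must make at $d$ in order to recommend it.

**Theorem 2.** *The conditions of Theorem 1 hold if every $\gamma_d>0$ and*
$$\rho=\sum_{d\ne d^*}\kappa_d/\gamma_d<1.\tag{3}$$

Only one ordering has to fit well. The others enter through $\gamma_d$ alone, and no allocation proportions appear. Positivity of the $\gamma_d$ is necessary, since otherwise allocating everyone to $d$ is a mean path. The test is therefore exact under correct specification, where it is the analogue of the self-identifiability condition of Slivkins et al. (2025).

### 5.2 Scenario-agnostic ordering specification

Call a scenario *monotone* if $R$ is non-decreasing in each drug. Following Chen and Mozgunov, an *order-scenario* is a pair $(E,d)$ with $d\notin E$ such that $E$ and $E\cup\{d\}$ are lower sets of the grid. Its *label* is $|E|+1$. A monotone scenario has the order-scenario $(\{d:R_d<\theta\},d^*)$.

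**Definition 3 (Step models).** Let $F(u)=\theta^{\exp(-u)}$. The *step skeleton* with label $\nu$ and width $h>0$ is
$$\alpha[l]=F\big(h\,\mathrm{sgn}(l-\nu)+h^3(l-\nu)\big),\qquad l=1,\dots,k.$$
A *step model* is a complete ordering $\mathcal O$, respecting the grid, with such a skeleton. It *represents* the order-scenario $(\{\mathcal O[1],\dots,\mathcal O[\nu-1]\},\mathcal O[\nu])$.

**Theorem 3.** *Fix the grid, $\theta$, $\delta>0$ and an interval $\mathcal A$ with $1$ in its interior. There is $h_0>0$ for which the following holds whenever $0<h\le h_0$.*

*Let $J$ be a set of consecutive labels. Suppose that the list consists of step models of width $h$ with labels in $J$, and that it represents every order-scenario with label in $J$. Then the conditions of Theorem 1 hold under every monotone scenario whose label is in $J$ and which has $|R_d-\theta|\ge\delta$ for all wrong $d$.*

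With $J=\{\nu\}$ this is the usual POCRM with one skeleton. For example, take the six orderings that Chen and Mozgunov found to cover all $3\times3$ order-scenarios. They are then consistent under every such scenario with label $\nu$, with no CRM condition or likelihood inequality left to check.

With $J=\{1,\dots,k\}$, one design covers all labels. One working model per order-scenario is enough, which makes 30 for a $3\times3$ grid. Selecting among skeletons is an idea of Yin and Yuan (2009). Models organised around the toxicity contour were studied, for a different semiparametric design, by Clertant et al. (2022).

## 6 Calibration of model parameters

### 6.1 Consistency under multiple scenarios

The skeleton of Lee and Cheung (2009) with half-width $w$ has
$$\log\alpha[l+1]=q\log\alpha[l],\qquad q=\log(\theta+w)/\log(\theta-w).$$
Under any ordering, a recommended combination has fitted value at least $\theta-w$ unless it is last, and at most $\theta+w$ unless it is first. In a monotone scenario, a low combination is never last and a high one is never first. Hence $\gamma_d\ge\mathrm{KL}(R_d,\theta-w)$ if $R_d<\theta-w$, and $\gamma_d\ge\mathrm{KL}(R_d,\theta+w)$ if $R_d>\theta+w$. Under the true ordering, $v^*$ gives the combination $j$ places above the MTC the value $\theta^{q^j}$.

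Table 2 evaluates the resulting bound for the nine single-MTC scenarios in Table 2 of Chen and Mozgunov, with $\theta=0.3$ and $w=0.025$.

| Scenario | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\rho\le$ | 0.02 | 0.01 | 0.05 | 0.01 | 0.02 | 0.24 | 0.25 | 0.12 | 0.11 |

*Table 2: Upper bounds for the sum in (3).*

This one standard skeleton therefore gives strong consistency under all nine scenarios. The conclusion holds for any list containing their true orderings, including the list of all 42.

### 6.2 Removing the margin

**Corollary 2.** *Take the step models of Theorem 3 with $J=\{1,\dots,k\}$, and fix the prior weights and cohort size. There is a deterministic sequence $h_n\downarrow0$ such that the POCRM using width $h_n$ after $n$ patients is strongly consistent under every monotone scenario with a single MTC.*

## 7 Discussion

Consistency of the CRM under each ordering does not control what happens when orderings compete. Theorem 1 accounts for this competition, Theorem 2 turns it into a formula, and Theorem 3 shows how to meet the condition without knowing the scenario.

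Necessity in Theorem 1 concerns the class of implementations. One particular unperturbed rule might avoid an unstable mean path and be consistent although (c) fails. We have not treated scenarios with several MTCs. Step skeletons are nearly flat, and we make no claim about their performance at phase I sample sizes. Finally, we leave open whether a single skeleton can serve all labels in Theorem 3.

## Supplementary Materials

### S1 Preliminary facts

**(F1)** The set of fits is compact, so $\{(N,\epsilon):d\in B_\epsilon(N)\}$ is closed. Also, $B_{\lambda\epsilon}(\lambda N)=B_\epsilon(N)$ for $\lambda>0$.

**(F2)** If $\mu N_{d^*}>KW+\epsilon$, then $B_\epsilon(N)=\{d^*\}$. Indeed, a fit that is exact at $d^*$ has loss at most $KW$, while a fit recommending a wrong combination has loss at least $\mu N_{d^*}$.

**(F3)** Along a mean path, $\{s:d\notin B(N(s))\}$ is open and $N_d$ is locally constant on it. Hence $d\in B(N(s))$ whenever $s$ is the first time that $N_d$ attains a given positive value.

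**(F4)** We have $\alpha^a=F(F^{-1}(\alpha)-\log a)$. With $y=-\log F(u)$, the derivatives of $-\log F$ and $-\log(1-F)$ are $-y$ and $y/(e^y-1)$. Both have positive derivative in $u$. So each patient's negative log-likelihood is strongly convex in $\log a$ on compact sets, and so is $\mathrm{KL}(R,\alpha^a)$, uniformly in $R$.

### S2 Proof of Theorem 1

**Lemma 1.** *If (c) holds, there is $\omega>0$ such that, for $n\ge1/\omega$, every sequence with $x_{j+1}\in B_{\omega n}(N^j)$ for $0\le j\le n$ has $x_{n+1}=d^*$.*

*Proof.* Otherwise there are counterexamples with $\omega=1/i$ and $n=n_i\ge i$. Along a subsequence they end with the same wrong combination $x$. By the Arzelà–Ascoli theorem, we may also assume that $N^{\lfloor sn_i\rfloor}/n_i$ converges uniformly on $[0,1]$ to some $N(s)$.

Suppose $d\notin B(N(s))$ throughout a compact interval. By (F1), for large $i$ we have $d\notin B_{n_i/i}(N^j)$ whenever $j/n_i$ lies in that interval. So $N_d$ is constant there, and $N$ is a mean path. Also $x\in B(N(1))$ by (F1), so $W(1)>0$ by (F2). This contradicts (c). ∎

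**Lemma 2.** *If (c) fails, there is a mean path on $[0,\infty)$ with $W(s)\ge\beta s$ for all $s$, where $\beta=\mu/(\mu+K)$.*

*Proof.* Take a mean path with $W(1)>0$. By (F2), once $W(s)<\beta s$, the function $W$ stays constant. For $s\le W(1)$ this would give $W(1)=W(s)<W(1)$. Hence $W(s)\ge\beta s$ on $[0,W(1)]$.

The rescalings $\lambda N(s/\lambda)$ are mean paths by (F1). Take a locally uniform subsequential limit as $\lambda\to\infty$. It is a mean path by the argument of Lemma 1, and it satisfies the bound. ∎

**(c) implies (2), (b) and (a).** Put
$$S_d(j)=\sum_{i\le j}(Y_i-R_d)\mathbf 1\{x_i=d\},\qquad\Delta_n=\max_{j\le n}\sum_d|S_d(j)|,\qquad\Lambda=\max_{v,d}|\operatorname{logit}\psi_v(d)|.$$
Up to a term free of $v$,
$$\ell_j(v)=-L(N^j,v)+\sum_dS_d(j)\operatorname{logit}\psi_v(d).\tag{4}$$
Therefore $x_{j+1}\in B_{\epsilon_j+2\Lambda\Delta_n}(N^j)$ for $\tau\le j\le n$. For every $j$, we also have $B_{Kj}(N^j)=\mathcal D$.

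Choose $\xi$ with $K\xi\le\omega$ and $8\Lambda\xi\le\omega$. For large $n$, Lemma 1 gives
$$\tau\le\xi n\ \text{ and }\ \Delta_n\le2\xi n\quad\Longrightarrow\quad x_{n+1}=d^*.\tag{5}$$
Under $R'$, centring at $R'_d$ in place of $R_d$ makes each $S_d$ a martingale and changes $\Delta_n$ by at most $\xi n$. The maximal Azuma–Hoeffding inequality gives
$$\Pr\nolimits_{R'}(\Delta_n>2\xi n)\le2k\exp(-2\xi^2n/k^2).$$
Summing over $n$ proves (2). Then (b) and (a) follow.

**(c) implies (d).** By Lemma 1, every step of every walk after time $n_1=\lceil\max(1,K)/\omega\rceil$ is $d^*$. So $W\le n_1$ and $N_{d^*}\ge n-n_1$, which gives (d) for large $n$.

**If (c) fails, so does (d).** Take the path of Lemma 2. Write down the symbol $d$ each time $N_d$ first reaches a positive integer, breaking simultaneous events arbitrarily. This gives a sequence $x_1,x_2,\dots$ with infinitely many wrong terms.

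Suppose $x_{n+1}$ is written at time $s$. Then $0\le N_d(s)-N^n_d\le1$ for all $d$. By (F3), $x_{n+1}$ is recommended by a minimiser $v_n=(m_n,a_n)$ of $L(N(s),\cdot)$. Thus
$$L(N^n,v_n)\le L(N(s),v_n)=\min L(N(s),\cdot)\le\min L(N^n,\cdot)+K,\tag{6}$$
and the sequence is a walk. By (F2), a walk that once satisfies the inequality in (d) takes only $d^*$ afterwards. So (d) fails.

**If (c) fails, so do (a) and (b).** Assign the first $n_0$ patients according to this walk. Thereafter use the POCRM with
$$p_n(m)\propto\exp\big(n^{3/4}\mathbf 1\{m=m_n\}\big),\qquad\theta_n=\theta+n^{-1/8}\big(\psi_{v_n}(x_{n+1})-\theta\big),$$
where $x_{n+1}$ is the term of the walk.

This rule is an implementation. The selected fit $(m,\hat a)$ has log-likelihood within $n^{3/4}$ of the maximum. By compactness, a combination nearest $\theta_n$ under it is recommended by some $(m,a')$ with $|a'-\hat a|=o(1)$ uniformly. This change in $a$ costs $o(n)$ in log-likelihood.

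Generate outcomes along the fixed walk. For large $n_0$, with probability at least $1/2$ we have $\Delta_n\le n^{2/3}$ for all $n\ge n_0$. We show by induction that, on this event, the rule follows the walk.

By (4) and (6), $\ell_n(v_n)\ge\max\ell_n-O(n^{2/3})$. So $m_n$ is selected, and by (F4) its estimate is within $O(n^{-1/6})$ of $a_n$. For $d\ne x_{n+1}$, the function
$$z\mapsto(\psi_{v_n}(d)-z)^2-(\psi_{v_n}(x_{n+1})-z)^2$$
is affine, non-negative at $\theta$, and bounded below by a positive constant at $\psi_{v_n}(x_{n+1})$. At $\theta_n$ it therefore exceeds a positive multiple of $n^{-1/8}$. This dominates the estimation error, so $x_{n+1}$ is assigned.

Hence the rule is wrong with probability at least $1/2$ at infinitely many $n$. ∎

### S3 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Assume (1). On a mean path, suppose that the highest dose $l$ with $N_l(1)>0$ has $l>\nu$. Put
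$$G(s)=\partial_aL(N(s),a)\big|_{a=b_l}=\sum_jg_jN_j(s),$$
where $g_j$ has the sign of $b_l-a_j$. Both $g_l$ and $g_{l-1}$ are positive, by (1) and $a_\nu<b_{\nu+1}$.

When $s>0$ and $G(s)\le0$, the minimiser is at least $b_l$, so only $N_{l-1}$ and $N_l$ can grow. Thus $G'>0$ almost everywhere on $\{G\le0\}$. Since $G$ is Lipschitz and $G(0)=0$, it follows that $G\ge0$. Since $G'=0$ almost everywhere on $\{G=0\}$, that set is null.

When $G>0$, dose $l$ is not recommended. Hence $N_l(1)=0$, a contradiction. Doses below $\nu$ are treated symmetrically, so (c) holds.

Conversely, suppose (1) fails above $\nu$, and take the largest $l>\nu$ with $a_l\ge b_l$. If $a_l\le b_{l+1}$, allocating everyone to $l$ is a mean path. Otherwise $a_{l+1}<b_{l+1}<a_l$. Some mixture of $l$ and $l+1$ then has minimiser $b_{l+1}$, where both are recommended, and this gives a mean path. Failure below $\nu$ is symmetric. ∎

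*Proof of Theorem 2.* Take a mean path and put $H=\sum_{d\ne d^*}\kappa_dN_d(1)$. Let $d$ be wrong with $N_d(1)>0$, and let $s$ be the first time that $N_d$ reaches $N_d(1)$. By (F3), a minimiser $v$ at $N(s)$ recommends $d$. So
$$\gamma_dN_d(1)\le L(N(s),v)\le L(N(s),v^*)\le H.$$
Multiplying by $\kappa_d/\gamma_d$ and summing gives $H\le\rho H$. Hence $H=0$, and the display forces $W(1)=0$. ∎

### S4 Proof of Theorem 3

The constants $c_1$, $C_1$ and those in $O(\cdot)$ depend only on $\theta,\delta,k,\mathcal A$. We take $h$ small in terms of them.

**Notation.** Write a fit as $(m,t)$ with $t=\log a$. Its fitted values are $F(u_d)$, where
$$u_d=z_m(d)-t,\qquad z_m(d)=h\chi_m(d)+O(h^3).$$
Here $\chi_m(d)$ is $-1$, $0$ or $1$ according as $d$ comes before, at or after the labelled position of $m$. At that position $z_m=0$.

Put $\zeta_d=\mathrm{sgn}(R_d-\theta)$ and $\phi_d(u)=\mathrm{KL}(R_d,F(u))$. Let $(E,d^*)$ be the true order-scenario and $\nu$ its label. Let $m^*$ represent it, so that $\chi_{m^*}=\zeta$.

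By (F4), $\phi_d''\ge c_1>0$ on the whole relevant range. The derivative $\phi_d'(0)$ is a fixed positive multiple of $\theta-R_d$. So, after reducing $c_1$,
$$c_1\le-\zeta_d\,\phi_d'(u)=O(1)\qquad(d\text{ wrong},\ |u|\le5h).\tag{7}$$
Define the linear statistic
$$Z=\sum_{d\ne d^*}N_d\,\phi_d'(h\zeta_d).$$
Low combinations increase $Z$, and high ones decrease it.

**Step 1.** *Suppose that $W>0$, that $(m,t)$ minimises $L(N,\cdot)$, and that $tZ\le h^{3/2}|t|W$. Then any wrong $x$ recommended by $(m,t)$ has $N_x=O(h^2)W$.*

Let $V$ be the total count at wrong combinations with $\chi_m(d)\ne\zeta_d$, and put $L_0=\sum_dN_d\phi_d(h\zeta_d)$. The fit $(m^*,0)$ is exact at $d^*$, so its loss is at most $L_0+O(h^3)W$.

For a lower bound on the loss of $(m,t)$, expand each $\phi_d$ about $h\zeta_d$, using
$$u_d-h\zeta_d=h(\chi_m(d)-\zeta_d)-t+O(h^3).$$
The term at $d^*$ is non-negative. By (7), the other linear terms sum to at least $c_1hV-tZ-O(h^3)W$. The quadratic terms at wrong combinations with $\chi_m(d)=\zeta_d$ sum to at least $\frac{c_1}2(W-V)t^2-O(h^3)W$. Comparing the two bounds,
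$$c_1hV+\tfrac{c_1}2(W-V)t^2\le h^{3/2}|t|W+O(h^3)W.\tag{8}$$

As $t$ is bounded, (8) gives $V=O(h^{1/2})W\le W/2$. It then gives $t^2=O(h^{3/2}|t|+h^3)$, so $t=O(h^{3/2})$. Substituting back gives $V=O(h^2)W$.

Since $t=o(h)$, the fit recommends only the combination with $\chi_m=0$. If that combination is wrong, it is counted in $V$.

**Step 2.** *If $Z>0$ and $x\in B(N)$ is low, then $N_x=O(h)W$. The same holds if $Z<0$ and $x\in B(N)$ is high.*

We prove the first statement. The second follows by reversing the grid order and all signs.

Let the minimiser $(m,t)$ recommend $x$. If $t\le0$, Step 1 applies. If $t>2h$, all fitted values are below $\theta$, so $x$ is the top of the grid, which is not low. We may therefore assume $0<t\le2h$. Then $\chi_m(x)\ge0$, because combinations with $\chi_m=-1$ are farther from the target than the one with $\chi_m=0$.

It suffices to find a listed fit $(m',t')$ with these three properties:

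1. $t'-t=O(h^2)$.
2. $\zeta_d(\chi_{m'}(d)-\chi_m(d))\ge0$ for every wrong $d$, strictly for $d=x$.
3. Its loss at $d^*$ is no larger than that of $(m,t)$.

Indeed, (7) and the mean value theorem then give
$$0\ge L(N,(m,t))-L(N,(m',t'))\ge c_1hN_x-O(h^2)W.$$

*Case A: $\chi_m(d^*)\le0$.* Take $(m^*,t)$. Property 3 holds because $u_{d^*}\le-t<0$.

*Case B: $\chi_m(d^*)=1$ and $\chi_m(x)=0$.* Since $x$ is recommended, $|F(-t)-\theta|\le|F(u_{d^*})-\theta|$. Hence $t\le(1+O(h))|u_{d^*}|$. For $|u|\le5h$,
$$\phi_{d^*}(u)=(1+O(h))\,\phi_{d^*}''(0)\,u^2/2.$$
So $(m^*,(1-C_1h)t)$ has all three properties for a large enough constant $C_1$.

*Case C: $\chi_m(d^*)=\chi_m(x)=1$.* The set $Q=\{\chi_m\le0\}$ is a lower set containing neither $d^*$ nor $x$. Its size is the label of $m$.

- If $Q\not\subset E$, let $y$ be minimal in $Q\setminus E$. Then $y$ is high, and $(E,y)$ is an order-scenario with label $\nu$. Let $m'$ represent it.
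- If $Q\subset E$, let $y$ be maximal in $E\setminus Q$, a set that contains $x$. Then $y$ is maximal in $E$, so $(E\setminus\{y\},y)$ is an order-scenario with label $\nu-1$. This label lies between $|Q|$ and $\nu$, so it is in $J$. Let $m'$ represent it.

In both situations $\chi_{m'}(d)=\zeta_d$ for every wrong $d\ne y$, and $\chi_{m'}(y)=0$. In the first, $y$ is high with $\chi_m(y)\le0$. In the second, $y$ is low with $\chi_m(y)=1$. Also $\chi_{m'}(x)\le0$. Thus property 2 holds.

Finally, $\chi_{m'}(d^*)=1$. So $t'=t+z_{m'}(d^*)-z_m(d^*)=t+O(h^3)$ leaves the fitted value at $d^*$ unchanged, which gives properties 1 and 3.

**Step 3.** Suppose that (c) fails, and take the path of Lemma 2. Then $W(s)>0$ for $s>0$, and $W(s)\to\infty$.

First suppose that $Z(s_0)=0$ for some $s_0>0$. Let $s$ be such that $|Z|\le h^{3/2}W$ throughout $[s_0,s]$. By Step 1 and (F3), every wrong coordinate that has grown since $s_0$ is $O(h^2)W(s)$ at time $s$. Hence
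$$W(s)-W(s_0)=O(h^2)W(s),\qquad|Z(s)|=O(h^2)W(s).$$
The second bound is strictly smaller than $h^{3/2}W(s)$, so by continuity the path never leaves this band. The first bound then gives $W(s)\le2W(s_0)$ for all $s\ge s_0$, a contradiction.

So $Z$ has constant sign on $(0,\infty)$, say positive. By Step 2 and (F3), the low combinations have total count $O(h)W(s)$ at every time $s$. Then (7) gives
$$Z\le O(h)W-c_1(1-O(h))W<0,$$
again a contradiction. The negative case is symmetric, so (c) holds. ∎

### S5 Proof of Corollary 2

Let $\mathcal R_i$ be the compact set of monotone scenarios with a single MTC whose other probabilities are at least $1/i$ from each of $0$, $\theta$ and $1$. Choose widths $h^{(i)}\downarrow0$ allowed by Theorem 3 for $\delta=1/i$.

Apply (5), (4) and (F2) on a finite cover of $\mathcal R_i$ by small neighbourhoods. This gives $\xi_i\in(0,1)$ with the following property. If $R\in\mathcal R_i$, $n\ge1/\xi_i$ and $\Delta_n\le\xi_in$, the stage 2 rule of width $h^{(i)}$ assigns $x_{n+1}=d^*$ in either of two situations:

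- (i) it has made all assignments since time $\xi_in$;
- (ii) at most $\xi_in$ assignments so far have been wrong.

Choose cohort boundaries $n_i\ge\xi_i^{-3}$ with $n_{i+1}\ge2n_i/(\xi_i\xi_{i+1})$. Use width $h^{(i)}$ for $n_i\le n<n_{i+1}$.

Fix a scenario, which lies in $\mathcal R_i$ for all large $i$. Almost surely, stage 1 ends and $\Delta_n\le n^{2/3}$ for all large $n$. So for large $i$ we have $\Delta_n\le\xi_in$ whenever $n\ge n_i$.

By (i), $x_{n+1}=d^*$ for $n_i/\xi_i\le n<n_{i+1}$. Hence at most $n_i/\xi_i+1\le\xi_{i+1}n_{i+1}$ assignments are wrong by time $n_{i+1}$. By (ii) and induction on $n$, we get $x_{n+1}=d^*$ for $n_{i+1}\le n<n_{i+2}$. This holds for every large $i$. ∎

### S6 Proof of Proposition 1

**The CRM.** Put $\lambda_l=-\log\alpha[l]$. All ratios $\lambda_{l-1}/\lambda_l$ are below $1.6$. So a wrong combination with toxicity $R\ge0.34$, in any position $l\ge2$, has
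$$R+R^{\lambda_{l-1}/\lambda_l}\ge0.34+0.34^{1.6}>2\theta.$$
This says that $a_l<b_l$. Corollary 1 therefore applies to every complete ordering.

**Numerical inputs.** Put $p_l=\alpha[l]^a$. The score per patient in position $l$, at observed DLT rate $y$, is $\lambda_l(p_l-y)/(1-p_l)$. Call it $U_l$, taking $y=0$ for $l=1$ and $y=0.4$ for $l=4,5,6$.

| $a$ | $p_3$ | $p_4$ | $p_5$ | $p_6$ | $U_1$ | $U_4$ | $U_5$ | $U_6$ |
|---|---|---|---|---|---|---|---|---|
| 0.95 | 0.165 | 0.319 | 0.468 | 0.478 | 0.159 | −0.144 | 0.103 | 0.116 |
| 1.40 | 0.070 | 0.185 | 0.327 | 0.337 | 0.036 | −0.317 | −0.087 | −0.074 |

On $I=[0.95,1.4]$ we have $p_3+p_4<0.5<p_4+p_5$, so position 4 is the only recommendation.

Put $k_l(a)=\mathrm{KL}(0.4,p_l)$. We claim that $k_4>k_l$ on $I$ for $l=5,6$. If $p_l\le0.4$, this follows from $p_4<p_l$. Otherwise,
$$k_l(a)\le k_6(0.95)<0.013<0.014<k_4(0.95)\le k_4(a).$$
By compactness, $k_4-k_l$ is bounded below on $I$ by a positive constant.

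**An event of positive probability.** Draw each combination's outcomes from its own independent sequence. Fix a small $\epsilon>0$ and then a large integer $j_0$. Consider the event that:

- the first cohort at $d_{11}$ has no DLT;
- at each middle combination, each of the first $j_0$ cohorts has exactly two DLTs;
- at each middle combination, the running DLT rate after every later cohort is within $\epsilon$ of $0.4$.

By the strong law, this event has positive probability whenever the three true probabilities are within $\epsilon/2$ of $0.4$. On it, stage 1 ends after the second cohort, which is treated at $d_{22}$.

**The first phase.** Suppose that the cohort counts at the middle combinations differ by at most one, have minimum $j<j_0$, and are not all zero. Under any listed ordering, the total score divided by five is at least
$$U_1+U_4+j(U_4+U_5+U_6)>0$$
at $a=0.95$. At $a=1.4$ it is at most $U_1+U_6<0$. By concavity of the log-likelihood, every estimate lies in $I$, so position 4 is recommended.

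The selected ordering has a least-tried middle combination in position 4. Otherwise, a swap at the same $a$ would increase the likelihood, because $k_4>k_l$. So the counts continue to differ by at most one until all three equal $j_0$.

**The second phase.** Suppose that all three counts are at least $j_0$, and that the largest is at most $1.1$ times the smallest. At $a=0.95$ we have $1.1U_4+U_5+U_6>0$, and at $a=1.4$ the scores $U_4,U_5,U_6$ are negative. For small $\epsilon$ and large $j_0$, every estimate therefore again lies in $I$.

Let $y$ be in position 4 of the selected ordering, and let $y'$ be in position $l\in\{5,6\}$. Swapping them cannot increase the likelihood, so
$$N_y\,(k_4-k_l-O(\epsilon))\le N_{y'}\,(k_4-k_l+O(\epsilon)).$$
Thus $N_y\le(1+O(\epsilon))N_{y'}$. After the next cohort is treated at $y$, its count is at most $1+O(\epsilon)+1/j_0\le1.1$ times each of the others. The hypothesis is preserved, so the design never leaves the middle combinations. ∎
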